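\documentclass{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\xa}{\bm a}
\newcommand{\xp}{\bm p}
\newcommand{\xo}{\bm o}
\newcommand{\xC}{\bm C}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{A short proof of the approximation ratio 3 for single-machine list
scheduling with a non-renewable resource and weights equal to resource
requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashimoto and Mizuno give a list scheduling algorithm for minimizing total
weighted completion time on one machine with one non-renewable resource, when
the weight of every job equals its resource requirement. They prove, through
three reductions of the instance, that its cost is less than three times the
optimum. We give a short direct proof of the same theorem. We split the cost
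into an idle part and a processing part, and we bound both by one doubling
property of the job order. The proof uses no reduction and no induction.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of \citet{HMa} on the
single-machine scheduling problem with a non-renewable resource (NR-SSP). The
theorem says that, if weights equal resource requirements, their list
scheduling algorithm returns a schedule whose cost is strictly less than three
times the optimum. Proportional weights are covered as well, since scaling all
weights does not change the ratio.

In NR-SSP, one machine must process the jobs $N=\{1,\dots,n\}$, $n\ge1$,
without preemption. Job $j$ takes time $p_j>0$, has weight $w_j>0$, and uses up
$a_j>0$ units of the resource when it starts. For $l=1,\dots,q$, an amount
$b_l>0$ of the resource arrives at time $u_l\ge0$. A schedule is a vector
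$\xC=(C_1,\dots,C_n)$ of completion times, with start times $s_j=C_j-p_j$. It
is feasible if the intervals $[s_j,C_j)$ are disjoint subsets of $[0,\infty)$
and
\begin{equation}\label{eq:balance}
  \sum_{j:\,s_j\le t}a_j\;\le\;B(t):=\sum_{l:\,u_l\le t}b_l
  \qquad\text{for all } t\ge0 .
\end{equation}
We take $w_j=a_j$ throughout, so the cost to be minimized is
$f(\xC)=\sum_j a_jC_j$. In the notation of \citet{Graham}, the problem is
$1|nr=1,a_j=w_j|\sum w_jC_j$.

Several special cases were treated earlier. For $a_j=w_j=1$, \citet{BKO} prove
strong NP-hardness and give a $3/2$-approximation algorithm. \citet{GK19}
obtain the ratio 2 for $p_j=a_j=w_j$. For $p_j=1$ and $a_j=w_j$, \citet{GK20}
show that scheduling heavier jobs first has ratio at most 3, and \citet{HMb}
lower this bound to 2. When the weights are unrelated to the requirements,
\citet{Kis} gives an FPTAS for $q=2$, and \citet{BKO} give a greedy
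6-approximation algorithm and a PTAS for zero processing times.

The only earlier proof of the theorem that we know is that of
\citet{HMa}.\footnote{Our comparisons and all cited statement numbers refer to
the arXiv version. We have not seen the full text of the 2022 journal version.}
They transform the instance three times. They move the supplies to the optimal
start times, remove the idle periods of the optimal schedule one by one, and,
after a normalization, shrink each $p_j$ to $a_j$ (their Theorems 3--5, with
five lemmas). The last step needs a perturbation analysis of the list schedule
and an induction on $n$. They then estimate the cost for the resulting
instance.

We work with the given instance only. Write the optimal cost as $X+Y$, where
$X$ is the weighted sum of the optimal \emph{start} times and
$Y=\sum_j a_jp_j$. We show that the idle periods of the list schedule cost at
most $2X$ and that its processing periods cost less than $X+3Y$. Adding the two
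bounds proves the theorem.

Our contribution is this accounting, which makes all three transformations
unnecessary. Its ingredients come from earlier work, and we prove each one that
we use. \citet[Section 4]{GK20} separate idle time from processing time in the
case of equal weights and equal requirements. The doubling property of the job
order, Theorem~\ref{thm:double} below, is essentially Theorems 6 and 7(ii) of
\citet{HMa}, and its idea goes back to \citet{BKO}. Cutting the list at the
first job with a larger ratio $a_j/p_j$ comes from the proof of Lemma 5 of
\citet{HMa}; our inequality \eqref{eq:busy} is a counterpart of that lemma. The
pairwise bound \eqref{eq:pairs} is the classical one behind the rule of
\citet{Smith}, and writing a weighted sum of times as an integral of the
remaining weight is standard.

\section{The algorithms of Hashimoto and Mizuno}

We assume $\sum_j a_j\le\sum_l b_l$, since no schedule is feasible otherwise.
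Put $r_j=a_j/p_j$, and put $a(V)=\sum_{j\in V}a_j$ for $V\subseteq N$. For a
permutation $\xo=(o(1),\dots,o(n))$ of $N$, the tail weights are
\[
  A_k=\sum_{j=k}^n a_{o(j)}\quad(k\in N),\qquad A_{n+1}=0 .
\]

\begin{defi}\label{def:O}
The set $O(\xa,\xp)$ consists of the permutations $\xo$ such that, whenever
$1\le i\le k\le n$,
\begin{itemize}
\item[(a)] if $a_{o(k)}>A_{k+1}$, then $a_{o(i)}\ge a_{o(k)}$;
\item[(b)] if $a_{o(k)}\le A_{k+1}$ and $a_{o(i)}\le A_{k+1}$, then
  $r_{o(i)}\ge r_{o(k)}$.
\end{itemize}
\end{defi}

This is the same set as in Definition 1 of \citet{HMa}. For $k<n$, (a) and (b)
are their conditions (ii) and (iii). For $k=n$, (a) is their condition (i) and
(b) is vacuous.

\begin{alg}[job ordering]\label{alg:order}
For $k=n,n-1,\dots,1$, choose $o(k)$ among the jobs not yet chosen, as follows.
If some of them satisfy $a_j\le A_{k+1}$, take one of these with the smallest
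$r_j$. Otherwise take a job with the smallest $a_j$.
\end{alg}

\begin{alg}[list scheduling]\label{alg:list}
Given $\xo$, for $k=1,\dots,n$, start job $o(k)$ at the earliest time $t\ge0$
at which the jobs $o(1),\dots,o(k-1)$ are complete and
$a_{o(1)}+\dots+a_{o(k)}\le B(t)$.
\end{alg}

In the first case of Algorithm~\ref{alg:order}, (b) holds and (a) is vacuous.
In the second case, (a) holds and (b) is vacuous. Hence its output lies in
$O(\xa,\xp)$, however ties are broken. Algorithm~\ref{alg:list} returns a
feasible schedule because $B$ is nondecreasing. We write $\xC^{\xo}$ for this
schedule and $\xC^*$ for an optimal one.

\section{Main results on the two algorithms}

The first theorem is Theorem 1 of \citet{HMa}. The second is their Theorem 2 on
tightness, with the small addition that one supply suffices.

\begin{thm}\label{thm:main}
For every feasible instance of NR-SSP with $w_j=a_j$ for all $j$, and every
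$\xo\in O(\xa,\xp)$, we have $f(\xC^{\xo})<3f(\xC^*)$.
\end{thm}

\begin{thm}\label{thm:tight}
For every $\epsilon>0$ there is such an instance, with a single supply at time
$0$, on which the output $\xo$ of Algorithm~\ref{alg:order} satisfies
$f(\xC^{\xo})\ge(3-\epsilon)f(\xC^*)$.
\end{thm}

The proof of Theorem~\ref{thm:main} uses Definition~\ref{def:O} only through
the following doubling property.

\begin{thm}\label{thm:double}
Let $\xo\in O(\xa,\xp)$, number the jobs so that $\xo=(1,\dots,n)$, and let
$k\in N$.
\begin{itemize}
\item[(i)] If $V\subseteq N$ and $a(V)>A_{k+1}$, then $A_k<2a(V)$.
\item[(ii)] If $1\le i<k$ and $r_i<r_k$, then $A_k<2a_i$.
\end{itemize}
\end{thm}

\section{Proof of Theorem \ref{thm:double}}

\begin{proof}[Proof of Theorem \ref{thm:double}]
(i) The set $V$ is heavier than $\{k+1,\dots,n\}$, so it contains a job
$i\le k$. By (a), we have $a_k\le\max\{A_{k+1},a_i\}\le a(V)$. Hence
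$A_k=a_k+A_{k+1}<2a(V)$.

(ii) We have $a_i>A_{k+1}$: this follows from (a) if $a_k>A_{k+1}$, and from
(b) and $r_i<r_k$ otherwise. Now apply (i) to $V=\{i\}$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tight}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Number the jobs so that $\xo=(1,\dots,n)$. Let $s_j^*$ be the start time of job
$j$ in $\xC^*$, and put $X=\sum_j a_js_j^*$ and $Y=\sum_j a_jp_j$, so that
$f(\xC^*)=X+Y$. With $C^{\xo}_0=0$, let
$I_k=[C^{\xo}_{k-1},\,C^{\xo}_k-p_k)$ be the possibly empty idle period before
job $k$ in $\xC^{\xo}$, and let $g_k$ be its length. Since
$C^{\xo}_j=\sum_{k\le j}(g_k+p_k)$, we have
\begin{equation}\label{eq:split}
  f(\xC^{\xo})=\sum_{k=1}^n g_kA_k+\sum_{i=1}^n p_iA_i .
\end{equation}

\emph{Idle periods.}
Let $V(t)=\{j: s_j^*>t\}$. At a time $t\in I_k$, job $k$ is waiting for the
resource. Together with \eqref{eq:balance} for $\xC^*$, this gives
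\[
  a(N\setminus V(t))\le B(t)<a_1+\dots+a_k .
\]
Thus $a(V(t))>A_{k+1}$, and Theorem~\ref{thm:double}(i) yields
$A_k<2a(V(t))$. Integrating over the disjoint intervals $I_k$, we obtain
\begin{equation}\label{eq:idle}
  \sum_{k=1}^n g_kA_k\le2\int_0^\infty a(V(t))\,dt=2X .
\end{equation}

\emph{Processing periods.}
Put $m_{ij}=\min\{p_ia_j,\,p_ja_i\}$. The start time $s_j^*$ is at least the
total processing time of the jobs that precede $j$ in $\xC^*$. So each pair
$\{i,j\}$ of distinct jobs contributes $p_ia_j$ or $p_ja_i$ to $X$, and
\begin{equation}\label{eq:pairs}
  \sum_{i<j}m_{ij}\le X .
\end{equation}
Fix $i\in N$. Let $k$ be the first index after $i$ with $r_k>r_i$, or let
$k=n+1$ if there is none. Then $A_k<2a_i$, by Theorem~\ref{thm:double}(ii) or
because $A_{n+1}=0$. For $i<j<k$ we have $r_j\le r_i$, that is,
$p_ia_j=m_{ij}$. Therefore
\[
  p_iA_i=p_i(a_i+A_k)+\sum_{j=i+1}^{k-1}p_ia_j
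  <3a_ip_i+\sum_{j=i+1}^{n}m_{ij}.
\]
Summing over $i$ and using \eqref{eq:pairs}, we obtain
\begin{equation}\label{eq:busy}
  \sum_{i=1}^n p_iA_i<3Y+X .
\end{equation}

By \eqref{eq:split}, \eqref{eq:idle}, and \eqref{eq:busy}, we conclude that
$f(\xC^{\xo})<3X+3Y=3f(\xC^*)$.
\end{proof}

For tightness we use the three jobs of the example of \citet{HMa}.

\begin{proof}[Proof of Theorem \ref{thm:tight}]
For $0<e<1$, take $\xp=(e,e,1)$ and $\xa=(1-e,1,1+e)$, and supply 3 units at
time 0. Algorithm~\ref{alg:order} returns $\xo=(3,2,1)$. No job of $\xC^{\xo}$
is complete before time 1, so $f(\xC^{\xo})\ge3$. The order $(1,2,3)$ gives
\[
  f(\xC^*)\le(1-e)e+2e+(1+e)(1+2e)=1+6e+e^2 .
\]
The ratio is therefore at least $3/(1+6e+e^2)$, which tends to 3 as $e\to0$.
\end{proof}

\end{document}
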